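\documentclass[oneside,a4paper,12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Pathwise learning of the solution of the non-linear filtering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the robust non-linear filter, regarded as a function on the observation path space, can be learned when the model is unknown. The data are $N$ independent pairs, each made of an observation path and a bounded statistic of the terminal signal. The horizon and the observation dimension are fixed, the signal and observation noises are independent, and the sensor process $h(X)$ and its diffusion coefficient are uniformly bounded. The error is measured uniformly over a ball of $\gamma$-H\"older paths, $0<\gamma\le 1/2$. If the drift of $h(X)$ is also uniformly bounded, the minimax error is $N^{-\gamma/3+o(1)}$. If instead the signal is reversible, with a uniformly bounded initial density relative to the reversible law, it is $N^{-2\gamma/3+o(1)}$. Both bounds are independent of the signal dimension. On balls of the supremum norm, neither class admits a uniformly consistent estimator. We also prove that on H\"older balls the robust filter is a H\"older continuous function of the law of the data in total variation, with critical exponents $\gamma$ and $4\gamma/3$ for the two classes.
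\end{abstract}

\section{Introduction}

The solution of a filtering problem is a conditional expectation, and is therefore defined only for almost every observation path. A recorded and interpolated observation lies in a null set. Clark~\cite{clark} resolved this difficulty by constructing a version of the filter that is continuous on the whole path space. The theory of this robust, or pathwise, filter was developed by Davis~\cite{davis}, put on a rigorous footing in~\cite{cc}, and extended to correlated noise and vector observations in~\cite{cdfo}.

Crisan, Lobbe and Ortiz-Latorre~\cite{clo} showed that high order time discretisations of the filter also have locally Lipschitz versions on path space. They proposed the pathwise viewpoint as a basis for machine learning methods trained on simulated observation paths. Learning filters from simulations is now an active subject, see for example~\cite{bach}. The proposal, however, brings back Clark's difficulty. Training data carry information about almost every path, whereas the learned filter is to be evaluated on a null set. Lipschitz continuity does little to connect the two. The functional $y\mapsto(r-\|y\|_\infty)^+$ is $1$-Lipschitz and equals $r$ at the zero path, but for small $r$ its $L^2$ norm under Wiener measure is at most $\exp(-c/r^2)$. Thus robustness alone turns a mean square error $\delta$ into a pathwise guarantee no better than $(\log(1/\delta))^{-1/2}$.

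In this paper we show that the robust filter can nevertheless be learned at a polynomial rate, uniformly over H\"older balls, and we find the exact exponents. We work on a fixed time interval, with independent signal and observation noises and a fixed observation dimension. The sensor process $h(X)$ and its diffusion coefficient are bounded by a given constant. In the class $\fI$ the drift of $h(X)$ is bounded as well, and the signal may be degenerate. In the class $\fR$ there is no bound on that drift, but the signal is reversible and starts from a bounded density relative to its reversible law. Both classes contain signals of every dimension. For $0<\gamma\le1/2$ our results are the following, with an $o(1)$ omitted in each exponent.
\begin{center}
\begin{tabular}{l|cc}
 & class $\fI$ & class $\fR$\\ \hline
minimax error, uniformly on a $\gamma$-H\"older ball & $N^{-\gamma/3}$ & $N^{-2\gamma/3}$\\
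minimax error, in root mean square & $N^{-1/3}$ & $N^{-1/2}$\\
worst distance on that ball between the filters of & & \\
\quad two models whose data laws are $\delta$-close & $\delta^{\gamma}$ & $\delta^{4\gamma/3}$
\end{tabular}
\end{center}
On balls of the supremum norm, the norm in which the filter is robust, the minimax error does not tend to zero.

For regression on a functional covariate under smoothness assumptions alone, minimax rates are slower than every power of $N$, see~\cite{mas,meister}. Approximation rates for truncated signatures were recently obtained in~\cite{horvath}. For coefficients of finite smoothness they are polynomial in the truncation level, while the number of features is exponential in that level. The closest work to ours is that of Delaigle and Meister~\cite{dm}, which builds on~\cite{dabo}. They estimate the Wiener density of a random function observed in Brownian noise by a Hermite series of bounded degree, and obtain polynomial rates in $L^2$. We take the form of our estimators from their work. They assume a continuously differentiable drift whose covariance operator has a stretched exponential tail, which excludes a diffusive sensor process, and their upper and lower exponents differ. Continuity of the filter under perturbations of the model is studied in~\cite{bkk,gacm}. Our stability theorem assumes only that the two models generate similar data, and their signals need not even have the same dimension. We know of no earlier minimax rates for learning the continuous-time filter uniformly over H\"older balls.

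Several of our tools are classical. These are the Wiener chaos expansion of the unnormalised filter, see~\cite{lmr}, the forward--backward martingale decomposition of Lyons and Zheng~\cite{lz}, and polynomial approximation on geometric meshes~\cite{gb}. The advantage of a localised basis for sparse Hermite approximation was observed, for elliptic equations with random coefficients, in~\cite{bcdm}.

The paper is organised as follows. Section~\ref{sec:prelim} introduces the filtering problem, the learning problem and an explicit estimator. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Lemmas~\ref{lem:mom}--\ref{lem:ratio} reduce the problem to the chaos components of degree $o(\log N)$. For the class $\fI$, Lemma~\ref{lem:bessel} is a Bessel inequality for products of Haar coefficients over disjoint intervals. Lemma~\ref{lem:blocks} applies it to the innermost intervals of each Hermite index, which gives the upper bounds. For the class $\fR$, Lemma~\ref{lem:analytic} shows that the chaos kernels are analytic away from the diagonals, and Lemma~\ref{lem:osc} deduces a gain of a quarter of a derivative in each time variable. Lemma~\ref{lem:transfer} then converts errors in mean into pathwise errors. The matching lower bounds come from the two families of models in Lemmas~\ref{lem:lowI} and~\ref{lem:lowR}.

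The results give a quantitative justification of learning from simulated paths and also show its price. For reversible signals, the filter can be learned at an almost parametric rate on typical paths, but no faster than $N^{-1/3}$ at the zero path. Our statements concern exponents. The constants depend on the horizon, the observation dimension and the bounds on the sensor, and we do not determine the subpolynomial factors.

\section{Preliminaries}\label{sec:prelim}

\subsection{The filtering problem}

By Brownian scaling we may take the time horizon to be $1$. Fix the observation dimension $d$ and consider
\begin{equation}\label{eq:system}
X_s=X_0+\int_0^s f(X_u)\,du+\int_0^s\sigma(X_u)\,dV_u,\qquad
Y_s=\int_0^s h(X_u)\,du+W_s .
\end{equation}
Here $V$ and $W$ are standard Brownian motions of dimensions $d_V$ and $d$, the variable $X_0\in\R^{d_X}$ has law $\pi_0$, and $X_0,V,W$ are independent. The coefficients $f,\sigma$ are globally Lipschitz and $h$ is twice continuously differentiable. A \emph{model} consists of $d_X,d_V,\pi_0,f,\sigma,h$ and a Borel function $\varphi$ with $|\varphi|\le1$. We write
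\[
H_s=h(X_s),\qquad \xi=\varphi(X_1).
\]
If $L$ is the generator of $X$, then $dH=Lh(X)\,ds+(Dh\,\sigma)(X)\,dV$.

Fix $K\ge1$. All our models satisfy $|h|\le K$ and $|Dh\,\sigma|\le K$, in Euclidean norms. Such a model belongs to
\begin{itemize}[label=$\circ$]
\item the class $\fI$ if in addition $|Lh|\le K$;
\item the class $\fR$ if the signal has a reversible probability measure $\mu$ and $\pi_0\le K\mu$.
\end{itemize}
No bound is imposed on $d_X$, $d_V$ or the Lipschitz constants of $f$ and $\sigma$. Neither class contains the other.

Let $\mathcal C_0$ be the space of continuous paths $y\colon[0,1]\to\R^d$ with $y_0=0$, and let $\W$ be Wiener measure on it. We write $\|\cdot\|_\infty$ for the supremum norm, $|\cdot|_2$ for the norm of $L^2([0,1];\R^d)$, $\|\cdot\|_{L^p}$ for norms of random variables, and $\|\cdot\|_{p,\W}$ for the norm of $L^p(\W)$. For $y\in\mathcal C_0$ set
\[
\Theta(y)=\langle H_1,y_1\rangle-\int_0^1\langle y_s,dH_s\rangle .
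\]
This is linear in $y$, and equals $\int_0^1\langle H_s,\dot y_s\rangle\,ds$ when $y$ is Lipschitz. The \emph{robust filter}~\cite{clark,cc} is
\begin{equation}\label{eq:robust}
F(y)=\frac{G_\varphi(y)}{G_\one(y)},\qquad
G_\varphi(y)=\E\Bigl[\xi\exp\Bigl(\Theta(y)-\tfrac12|H|_2^2\Bigr)\Bigr].
\end{equation}
It satisfies $F(Y)=\E[\xi\mid Y]$ almost surely, see also Lemma~\ref{lem:exp}. Each class is stable under replacing $\varphi$ by the constant $\one$, so all statements about $G_\varphi$ apply to $G_\one$.

\subsection{The Haar--Hermite system}

Let $\mathcal E=\bigcup_{j\ge0}\mathcal E_j$ be the Haar basis of $L^2([0,1];\R^d)$. The set $\mathcal E_0$ consists of the $d$ constant coordinate vectors. For $j\ge1$, an element $e\in\mathcal E_j$ is a coordinate vector times the normalised Haar function of a dyadic interval $I_e$ of length $2^{1-j}$. We call $j(e)=j$ the \emph{level} of $e$. Then $\#\mathcal E_j\le d2^j$. The primitives $\psi_e=\int_0^\cdot e$ of a given level $j$ are orthogonal, and
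\[
\|e\|_\infty\le 2^{j/2},\qquad \|\psi_e\|_\infty\le2^{-j/2},\qquad |\psi_e|_2\le2^{-j}.
\]
For $j\ge1$, $\psi_e$ vanishes outside the interior of $I_e$. Put
\[
H_e=\Theta(\psi_e),\qquad Q_j=\sum_{e\in\mathcal E_j}H_e^2,\qquad
y_e=\int_0^1\langle e,dy\rangle,\qquad y^{(j)}=\sum_{e\in\mathcal E_j}y_e\psi_e .
\]
Then $|H|_2^2=\sum_jQ_j$, and $y=\sum_jy^{(j)}$ uniformly. The number $y_e$ is a linear combination of values of $y$ on the grid $2^{-j(e)}\mathbb Z$.

Fix $R>0$. Let $B_0=\{y\in\mathcal C_0:\|y\|_\infty\le R\}$ and, for $0<\gamma\le1/2$,
\[
B_\gamma=\{y\in\mathcal C_0:|y_s-y_u|\le R|s-u|^\gamma\text{ for all }s,u\}\subset B_0 .
\]
For $y\in B_\gamma$ and $e\in\mathcal E_j$ we have, with $C=C(d,R)$,
\begin{equation}\label{eq:holder}
|y_e|\le C2^{(1/2-\gamma)j},\qquad \|y^{(j)}\|_\infty\le C2^{-\gamma j},\qquad
\|\dot y^{(j)}\|_\infty\le C2^{(1-\gamma)j}.
\end{equation}

A \emph{multi-index} is a finitely supported map $\alpha\colon\mathcal E\to\mathbb N_0$. We write $|\alpha|=\sum\alpha_e$, $\alpha!=\prod\alpha_e!$ and $H^\alpha=\prod H_e^{\alpha_e}$. With the monic Hermite polynomials $\mathrm{He}_n$, the functions
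\[
\Psi_\alpha(y)=(\alpha!)^{-1/2}\prod_e\mathrm{He}_{\alpha_e}(y_e)
\]
form an orthonormal basis of $L^2(\W)$. Those with $|\alpha|=k$ span the $k$-th Wiener chaos.

Consider the intervals $I_e$ with $\alpha_e\ge1$ and $j(e)\ge1$. Those that are minimal under inclusion have disjoint interiors. For each minimal interval choose, among the elements $e$ just considered that have this interval, the one with the smallest coordinate index. We call the chosen elements $e_1,\dots,e_l$, listed from left to right, the \emph{leaves} of $\alpha$. Let $\beta$ be obtained from $\alpha$ by subtracting $1$ at each leaf, and define
\[
w(\alpha)=\sum_{i=1}^l j(e_i),\qquad v(\alpha)=\sum_e\beta_e\,j(e).
\]

\subsection{Learning from simulated paths}

The data are $N$ independent copies $(\xi^i,Y^i)$ of $(\xi,Y)$. An \emph{estimator} $\widehat F(y)$ is a Borel function of the data and of $y\in\mathcal C_0$. It has no other access to the model. For a class $\mathfrak C$ of models, the pathwise and root mean square minimax errors are
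\[
\mathsf r_N^\gamma(\mathfrak C)=\inf_{\widehat F}\sup_{\mathfrak C}\E\sup_{y\in B_\gamma}|\widehat F(y)-F(y)|,\qquad
\mathsf r_N^{\rm ms}(\mathfrak C)=\inf_{\widehat F}\sup_{\mathfrak C}\|\widehat F(Y)-F(Y)\|_{L^2},
\]
where $Y$ is independent of the data.

Given a finite orthonormal family $(\Psi_a)$ in $L^2(\W)$, set
\begin{equation}\label{eq:proj}
\widehat G_\varphi=\sum_a\widehat c_a\Psi_a,\qquad
\widehat c_a=\frac1N\sum_{i=1}^N\xi^i\,\Psi_a(Y^i).
\end{equation}
Define $\widehat G_\one$ in the same way, with every $\xi^i$ replaced by $1$. The \emph{clipped ratio} of $\widehat G_\varphi$ and $\widehat G_\one$ is the point of $[-1,1]$ closest to $\widehat G_\varphi/\widehat G_\one$ where $\widehat G_\one>0$, and is $0$ elsewhere.

For $0<\delta\le1$ let $k(\delta)$ be the least integer $k\ge1$ with $k^{-k/4}\le\delta$. The \emph{Haar--Hermite estimator} is the clipped ratio obtained from the family $(\Psi_\alpha)_{\alpha\in\mathcal A_N}$, where
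\begin{equation}\label{eq:AN}
\mathcal A_N=\bigl\{\alpha:\ |\alpha|\le k(1/N),\quad 2^{3w(\alpha)+v(\alpha)}\le N\bigr\}.
\end{equation}

\section{Pathwise rates of learning}\label{sec:main}

From now on $c$ and $C$ denote positive constants that depend only on $d,K,R$ and on the exponents $\gamma,\eps,\kappa$ in the statement at hand. They may change from line to line. They never depend on the model, and in particular not on the signal dimension.

\begin{theorem}\label{thm:I}
Let $0<\gamma\le1/2$ and $\eps>0$. For all $N\ge1$,
\[
cN^{-\gamma/3}\le \mathsf r_N^\gamma(\fI)\le CN^{-\gamma/3+\eps},\qquad
cN^{-1/3}\le \mathsf r_N^{\rm ms}(\fI)\le CN^{-1/3+\eps}.
\]
The Haar--Hermite estimator attains both upper bounds. For every integer $m$, the lower bounds remain true on the subclass of $\fI$ in which $d_X=3$ and all components of $f,\sigma,h$ are bounded by $1$ together with their derivatives up to order $m$.
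\end{theorem}

\begin{theorem}\label{thm:R}
Let $0<\gamma\le1/2$ and $\eps>0$. For all $N\ge1$,
\[
cN^{-2\gamma/3}\le \mathsf r_N^\gamma(\fR)\le CN^{-2\gamma/3+\eps},\qquad
cN^{-1/2}\le \mathsf r_N^{\rm ms}(\fR)\le CN^{-1/2+\eps}.
\]
Moreover, every estimator satisfies $\sup_{\fR}\E|\widehat F(0)-F(0)|\ge cN^{-1/3}$.
\end{theorem}

The next result applies to any procedure that fits a model of one of these classes to the law of the data.

\begin{theorem}\label{thm:stab}
Let $0<\gamma\le1/2$. Let $F,F'$ be the robust filters of two models, and let $\delta$ be the total variation distance between the two laws of $(\xi,Y)$. Then
\[
\sup_{y\in B_\gamma}|F(y)-F'(y)|\le C\delta^\kappa
\]
\begin{enumerate}[label=\roman*)]
\item for every $0<\kappa<\gamma$, if both models belong to $\fI\cup\fR$;
\item for every $0<\kappa<4\gamma/3$, if both models belong to $\fR$.
\end{enumerate}
No such inequality holds on $\fI$ with $\kappa>\gamma$, or on $\fR$ with $\kappa>4\gamma/3$.
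\end{theorem}

Some regularity of the paths is necessary.

\begin{proposition}\label{prop:sup}
For all $N\ge1$ we have $\mathsf r_N^0(\fI)\ge c$ and $\mathsf r_N^0(\fR)\ge c$.
\end{proposition}

\begin{remark}
The Haar--Hermite estimator does not depend on $K$, $R$ or $\gamma$. It uses $N^{1/3+o(1)}$ polynomials, and it reads each path at no more than $N^{1/3}$ equidistant times. Before clipping it is the weighted average
\[
\frac{\sum_i\xi^i\,\mathcal K_N(Y^i,y)}{\sum_i\mathcal K_N(Y^i,y)},\qquad
\mathcal K_N(y',y)=\sum_{\alpha\in\mathcal A_N}\Psi_\alpha(y')\Psi_\alpha(y),
\]
with a kernel that does not depend on the model. The estimator used for Theorem~\ref{thm:R} involves a minimisation over $\fR$, and we make no claim about its computational cost.
\end{remark}

\section{Proof of the pathwise rates}\label{sec:proof}

We may assume that $\eps$ is small. As it is arbitrary, it suffices to prove each estimate with a fixed multiple of $\eps$ in place of $\eps$. We use three standard facts.

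First, $k(\delta)=o(\log(1/\delta))$ as $\delta\to0$. Hence, for every $A\ge1$,
\begin{equation}\label{eq:cut}
A^{k(\delta)}\le C_{A,\eps}\,\delta^{-\eps},\qquad
\sum_{k>k(\delta)}A^kk^{-k/2}\le\delta\sum_{k\ge1}A^kk^{-k/4}=C_A\delta .
\end{equation}
Second, the number of $n$-tuples of non-negative integers with sum at most $w$ is
\begin{equation}\label{eq:count}
\binom{w+n}{n}\le(1-2^{-\eps})^{-n}\,2^{\eps w}.
\end{equation}
Third, if $\Psi$ lies in the sum of the chaoses of order at most $k$, then hypercontractivity \cite[Chapter~5]{janson} gives
\begin{equation}\label{eq:hyper}
\|\Psi\|_{p,\W}\le(p-1)^{k/2}\|\Psi\|_{2,\W},\qquad p\ge2 .
\end{equation}

\subsection{Expansion of the robust filter}

In this subsection the model belongs to $\fI\cup\fR$.

\begin{lemma}\label{lem:mom}
For $y\in\mathcal C_0$, $j\ge0$ and $p\ge1$,
\[
\E e^{\Theta(y)}\le Ce^{C|y_1|^2+C|y|_2^2},\qquad
\|\Theta(y)\|_{L^p}\le C\sqrt p\,\|y\|_\infty,\qquad
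\|Q_j\|_{L^p}\le C4^{-j}(2^j+p).
\]
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to prove the first bound for Lipschitz $y$. The martingale $M_s=H_s-H_0-\int_0^sLh(X_u)\,du$ satisfies
\[
\E\exp\Bigl(\int_0^1\langle y_s,dM_s\rangle\Bigr)\le\exp(K^2|y|_2^2/2).
\]
For the class $\fI$, the remaining part of $\Theta(y)$ is at most $K|y_1|+K|y|_2$, and the bound follows.

For the class $\fR$ we may take $\pi_0=\mu$ at the cost of a factor $K$. Then $\widetilde X_s=X_{1-s}$ has the same law as $X$. Define $\widetilde M$ from $\widetilde X$ by the formula that defines $M$ from $X$. As in~\cite{lz}, we have $2(H_s-H_0)=M_s+\widetilde M_{1-s}-\widetilde M_1$, so that
\[
\int_0^1\langle y_s,dH_s\rangle=\frac12\int_0^1\langle y_s,dM_s\rangle-\frac12\int_0^1\langle y_{1-s},d\widetilde M_s\rangle .
\]
The Cauchy--Schwarz inequality gives the first bound again.

Applied to all multiples of $y$, this bound shows that $\Theta(y)$ is sub-Gaussian with parameter $C\|y\|_\infty$, which is the second bound. It also shows that the vector $Z=(2^jH_e)_{e\in\mathcal E_j}$ satisfies $\E e^{\langle a,Z\rangle}\le Ce^{C|a|^2}$ for all $a$. Integrate in $a$ against a centred Gaussian law whose covariance is a sufficiently small multiple of the identity. This gives $\E e^{c|Z|^2}\le C2^{\#\mathcal E_j}$, and hence $\||Z|^2\|_{L^p}\le C(\#\mathcal E_j+p)$.
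\end{proof}

Let $\Delta_k=\{0<s_1<\dots<s_k<1\}$ and define
\begin{align}
m_k(s_1,\dots,s_k)&=\E[\xi\,H_{s_1}\otimes\dots\otimes H_{s_k}],\notag\\
G^{[k]}(y)&=\sum_{a+2b=k}\frac{(-1/2)^b}{a!\,b!}\,\E\bigl[\xi\,\Theta(y)^a|H|_2^{2b}\bigr].\label{eq:Gk}
\end{align}

\begin{lemma}\label{lem:exp}
\begin{enumerate}[label=\roman*)]
\item We have $\|G_\varphi\|_{2,\W}\le C$, and $\E[\xi\Psi(Y)]=\int G_\varphi\Psi\,d\W$ for all $\Psi\in L^2(\W)$. In particular, $G_\one$ is the density of the law of $Y$. Also, $G_\one(y)\ge ce^{-C\|y\|_\infty}$.
\item The coefficient of $\Psi_\alpha$ in $G_\varphi$ is $c_\alpha=\E[\xi H^\alpha]/\sqrt{\alpha!}$. The component of $G_\varphi$ in the $k$-th chaos is the iterated It\^o integral of $m_k$ over $\Delta_k$. Its norm is $\|m_k\|_{L^2(\Delta_k)}\le K^k/\sqrt{k!}$.
\item For every $y\in B_0$ we have $G_\varphi(y)=\sum_kG^{[k]}(y)$, with $|G^{[k]}(y)|\le C^kk^{-k/2}$ for $k\ge1$. Moreover, $G^{[k]}(y)=\sum_{|\alpha|=k}c_\alpha\Psi_\alpha(y)$ whenever this series converges absolutely.
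\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\mathbb C$, the generating function of the Hermite polynomials gives
\begin{equation}\label{eq:gen}
\exp\Bigl(\sum_{j(e)\le J}\bigl(zH_ey_e-\tfrac12z^2H_e^2\bigr)\Bigr)
=\sum_\alpha z^{|\alpha|}\frac{H^\alpha}{\sqrt{\alpha!}}\Psi_\alpha(y),
\end{equation}
where $\alpha$ runs over the multi-indices supported on levels at most $J$. Let $G^J(y)$ be the expectation of $\xi$ times the left-hand side at $z=1$. Given $X$, the variables $Y_e$ are independent Gaussians with means $H_e$ and variance $1$. Hence $\E[\xi\Psi(Y)]=\int G^J\Psi\,d\W$ for bounded $\Psi$ that depend only on these levels.

By Minkowski's inequality, $\|G^J\|_{2,\W}\le e^{K^2/2}$. By Lemma~\ref{lem:mom}, $G^J\to G_\varphi$ pointwise. The identity in i) therefore holds for bounded functions of finitely many $y_e$, and it extends by a monotone class argument. The lower bound for $G_\one$ is Jensen's inequality.

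The formula for $c_\alpha$ follows from i) and $\E[\Psi_\alpha(Y)\mid X]=H^\alpha/\sqrt{\alpha!}$. The iterated integral of $m_k$ has these same coefficients for $|\alpha|=k$, which proves ii).

Finally, $G^{[k]}(y)$ is the $k$-th Taylor coefficient of the entire function
\[
z\mapsto\E\bigl[\xi\exp\bigl(z\Theta(y)-\tfrac12z^2|H|_2^2\bigr)\bigr].
\]
By Lemma~\ref{lem:mom} this function is bounded by $Ce^{C|z|^2}$ for $y\in B_0$. Cauchy's estimate on the circle $|z|=\sqrt k$ gives the bound in iii). For the last assertion, compare the coefficients of $z^k$ in \eqref{eq:gen}, multiply by $\xi$, take expectations and let $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem:ratio}
\begin{enumerate}[label=\roman*)]
\item If $\Psi_a$ in \eqref{eq:proj} lies in the sum of the chaoses of order at most $k$, then $\widehat c_a$ has mean $\int G_\varphi\Psi_a\,d\W$ and variance at most $C3^k/N$.
\item Let $\widehat F$ be the clipped ratio of any two functions $\widehat G_\varphi,\widehat G_\one$, and put $D=|\widehat G_\varphi-G_\varphi|+|\widehat G_\one-G_\one|$. Then $|\widehat F-F|\le CD$ on $B_0$, and
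\[
\int|\widehat F-F|^2G_\one\,d\W\le C\|D\|_{2,\W}^{2-2\eps}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The mean in i) is given by Lemma~\ref{lem:exp}. By \eqref{eq:hyper},
\[
\E\Psi_a(Y)^2\le\|G_\one\|_{2,\W}\|\Psi_a\|_{4,\W}^2\le C3^k .
\]
For ii) we claim that $|\widehat F-F|\le\min(2,4D/G_\one)$. This is clear where $D\ge G_\one/2$. Elsewhere $\widehat G_\one\ge G_\one/2$ and $|\widehat G_\varphi-F\widehat G_\one|\le D$, which proves the claim. The first assertion now follows from the lower bound on $G_\one$. The claim also gives $|\widehat F-F|^2G_\one\le CD^{2-2\eps}G_\one^{2\eps-1}$. Since $1/G_\one\le Ce^{C\|y\|_\infty}$ has all moments under $\W$, H\"older's inequality completes the proof.
\end{proof}

\subsection{The upper bounds for the class $\fI$}

In this subsection the model belongs to $\fI$. For positive integers $j_1,\dots,j_l$, let $\mathcal T(j_1,\dots,j_l)$ be the set of tuples $(e_1,\dots,e_l)$ with $e_i\in\mathcal E_{j_i}$ and $\sup I_{e_i}\le\inf I_{e_{i+1}}$.

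\begin{lemma}\label{lem:bessel}
For every square integrable random variable $\zeta$,
\[
\sum_{\mathcal T(j_1,\dots,j_l)}\bigl(\E[\zeta H_{e_1}\cdots H_{e_l}]\bigr)^2
\le(2K)^{2l}\,4^{-(j_1+\dots+j_l)}\,\E\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $j\ge1$. For each $e\in\mathcal E_j$ let $A_e$ be a bounded function of the signal up to time $\inf I_e$. Then $\sum_eA_e\psi_e$ is adapted, and
\[
\sum_eA_eH_e=-\int_0^1\Bigl\langle\sum_eA_e\psi_e(s),dH_s\Bigr\rangle .
\]
The drift and diffusion coefficients of $H$ are bounded by $K$, and the $\psi_e$ are orthogonal. Hence
\[
\E\Bigl(\sum_eA_eH_e\Bigr)^2\le(2K)^2\,4^{-j}\sum_e\E A_e^2 .
\]
Group a linear combination of the products according to the last index $e_l$. The factor multiplying $H_{e_l}$ is then of the form $A_{e_l}$. Induction on $l$ gives
\[
\E\Bigl(\sum_{\mathcal T}a(e_1,\dots,e_l)H_{e_1}\cdots H_{e_l}\Bigr)^2
\le(2K)^{2l}\,4^{-(j_1+\dots+j_l)}\sum_{\mathcal T}a(e_1,\dots,e_l)^2
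\]
for all real coefficients $a$. The lemma is the dual inequality.
\end{proof}

Let $\mathcal A(k,w,v)$ be the set of multi-indices with $|\alpha|=k$, $w(\alpha)=w$ and $v(\alpha)=v$.

\begin{lemma}\label{lem:blocks}
For all $k,w,v\ge0$ and $0<\gamma\le1/2$,
\begin{enumerate}[label=\roman*)]
\item $\#\mathcal A(k,w,v)\le C^{k+1}2^{(1+\eps)w}$;
\item $\sum_{\alpha\in\mathcal A(k,w,v)}c_\alpha^2\le C^{k+1}2^{-(2-\eps)w-(1-\eps)v}$;
\item $\sup_{B_\gamma}|\Psi_\alpha|\le C^{k}2^{(1/2-\gamma)(w+v)}$ for $\alpha\in\mathcal A(k,w,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A multi-index is determined by its leaves and the remainder $\beta$. By \eqref{eq:count}, there are at most $C^{k+1}2^{\eps w/2}$ choices of the number $l\le k$ of leaves and of their levels $j_1,\dots,j_l$. For each choice there are at most $d^l2^w$ tuples of leaves.

If $\beta_e\ge1$, then either $j(e)=0$ or $I_e$ contains the interval of a leaf. The interval of a leaf of level $j$ is contained in exactly $j$ dyadic subintervals of $[0,1]$. So, given the leaves, $\beta$ is supported on a known set of at most $d(w+1)$ elements. There are at most $\binom{d(w+1)+k}{k}\le C^{k+1}2^{\eps w/2}$ such $\beta$. This proves i).

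For ii), fix $l$ and the levels of the leaves, and put $q=k-l$. Since $\alpha!\ge\beta!$,
\[
c_\alpha^2\le\frac1{\beta!}\bigl(\E[\xi H^\beta H_{e_1}\cdots H_{e_l}]\bigr)^2 .
\]
For fixed $\beta$, sum over the leaves by Lemma~\ref{lem:bessel} with $\zeta=\xi H^\beta$. Then sum over all $\beta$ with $|\beta|=q$ and $\sum\beta_ej(e)=v$. The result is at most $(2K)^{2l}4^{-w}$ times
\[
\sum_\beta\frac{\E (H^\beta)^2}{\beta!}
=\frac1{q!}\sum_{i_1+\dots+i_q=v}\E[Q_{i_1}\cdots Q_{i_q}]
\le\frac{(Cq)^q}{q!}\binom{v+q}{q}2^{-v}\le C^q2^{-(1-\eps)v}.
\]
Here we used H\"older's inequality and the bound $\|Q_i\|_{L^q}\le Cq2^{-i}$ from Lemma~\ref{lem:mom}. The case $q=0$ is trivial. Summing over $l$ and the levels proves ii).

For iii), let $Z$ be standard normal. If $|x|\le A$ and $A\ge1$, then
\[
|\mathrm{He}_n(x)|=|\E(x+\mathrm iZ)^n|\le(A+\sqrt n)^n\le(2\sqrt{\mathrm e}\,A)^n\sqrt{n!}.
\]
Combine this with \eqref{eq:holder} and the identity $\sum_e\alpha_ej(e)=w+v$.
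\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:I}]
By Lemma~\ref{lem:exp} and \eqref{eq:cut}, the degrees $k>k(1/N)$ contribute at most $C/N$ to $G_\varphi$, both uniformly on $B_\gamma$ and in $L^2(\W)$. For the remaining degrees, every factor $C^k$ is at most $CN^\eps$, and so is the number of degrees. Write $u=3w+v$. At most $u+1$ pairs $(w,v)$ give the same $u$.

Suppose that $2^u\le N$, so that $\mathcal A(k,w,v)\subset\mathcal A_N$. Lemmas~\ref{lem:ratio} and~\ref{lem:blocks} give
\begin{align*}
\E\sum_{\mathcal A(k,w,v)}|\widehat c_\alpha-c_\alpha|\sup_{B_\gamma}|\Psi_\alpha|
&\le C^{k+1}N^{-1/2}\,2^{(3/2-\gamma+\eps)w+(1/2-\gamma)v}\\
&\le C^{k+1}N^{-1/2}\,2^{(1/2-\gamma/3+\eps)u}.
\end{align*}
Suppose next that $2^u>N$. For $\eps<\gamma$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:blocks} give
\[
\sum_{\mathcal A(k,w,v)}|c_\alpha|\sup_{B_\gamma}|\Psi_\alpha|
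\le C^{k+1}2^{-(\gamma-\eps)(w+v)}\le C^{k+1}2^{-(\gamma-\eps)u/3}.
\]
In particular, the series in Lemma~\ref{lem:exp}~iii) converges absolutely on $B_\gamma$. Summing the two estimates over $k,w,v$ and renaming $\eps$, we obtain
\[
\E\sup_{B_\gamma}|\widehat G_\varphi-G_\varphi|\le CN^{-\gamma/3+\eps}.
\]

In $L^2(\W)$, Lemma~\ref{lem:blocks}~i) gives $\#\mathcal A_N\le CN^{1/3+\eps}$, so the total variance is at most $CN^{-2/3+2\eps}$. By Lemma~\ref{lem:blocks}~ii), an omitted set $\mathcal A(k,w,v)$ contributes at most $C^{k+1}2^{-(2/3-\eps)u}$ to the squared bias. Hence, after renaming $\eps$,
\[
\E\|\widehat G_\varphi-G_\varphi\|_{2,\W}^2\le CN^{-2/3+\eps}.
\]
The same bounds hold for $G_\one$. Lemma~\ref{lem:ratio}~ii) and Jensen's inequality finish the proof.
\end{proof}

\subsection{The chaos kernels of a reversible signal}

Let $k\ge1$. For $s\in\Delta_k$ put $s_0=0$ and $s_{k+1}=1$, and consider the gaps $u_l=s_{l+1}-s_l$ for $0\le l\le k$. Fix a non-negative $\chi\in C_c^\infty((1/2,2))$ with $\sum_{n\in\mathbb Z}\chi(2^nu)=1$ for $u>0$. Let $\ell_0,\ell_1,\dots$ be the orthonormal polynomials of the uniform probability measure on $[1/2,2]$. By Markov's inequality for polynomials, $\ell_p$ and its first two derivatives are bounded on this interval by $C(1+p)^5$.

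Call $r=(r_0,\dots,r_k)$ \emph{admissible} if $r_l=2^{-n_l}$ with $n_l\in\mathbb N_0$, and $1/2\le\sum r_l\le2$. For such $r$ and $p\in\mathbb N_0^{k+1}$ put
\[
\langle r\rangle=\prod_lr_l,\qquad \chi_r(s)=\prod_l\chi(u_l/r_l),\qquad
\phi_{r,p}(s)=\chi_r(s)\prod_l\ell_{p_l}(u_l/r_l).
\]
The functions $\chi_r$ with $r$ admissible form a partition of unity on $\Delta_k$. Each $\phi_{r,p}$ is smooth and has compact support in $\Delta_k$.

Any $k$ of the gaps are volume-preserving coordinates on $\Delta_k$, and $\max_lr_l\ge1/(2k+2)$. Omitting the gap with the largest $r_l$ therefore gives
\begin{equation}\label{eq:vol}
\operatorname{vol}(\operatorname{supp}\phi_{r,p})\le C^k\langle r\rangle .
\end{equation}
Moreover $\partial_{s_i}=\partial_{u_{i-1}}-\partial_{u_i}$. With $x_i=\min(r_{i-1},r_i)$, it follows that for every $S\subset\{1,\dots,k\}$,
\begin{equation}\label{eq:der}
\Bigl\|\prod_{i\in S}\partial_{s_i}\phi_{r,p}\Bigr\|_\infty\le C^k\prod_l(1+p_l)^5\prod_{i\in S}x_i^{-1}.
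\end{equation}

\begin{lemma}\label{lem:analytic}
There is a universal $\rho\in(0,1)$ with the following property. Let $g$ be a scalar component of $m_k$ for a model in $\fR$, or the difference of two such components. Then $g=\sum_{r,p}b_{r,p}\phi_{r,p}$ on $\Delta_k$, where
\[
|b_{r,p}|\le C^k\min\bigl(\rho^{p_0+\dots+p_k},\ \langle r\rangle^{-1/2}\|g\|_{L^2(\Delta_k)}\bigr).
\]
The series converges absolutely in $L^2(\Delta_k)$.
\end{lemma}

\begin{proof}
Let $(P_u)$ be the semigroup of the signal. By the Markov property, a component of $m_k$ has the form
\[
\int\frac{d\pi_0}{d\mu}\;P_{u_0}h_{i_1}P_{u_1}\cdots h_{i_k}P_{u_k}\varphi\;d\mu ,
\]
where $h_i$ acts by multiplication. The semigroup consists of self-adjoint contractions of $L^2(\mu)$. By the spectral theorem it extends to a holomorphic family of contractions on $\operatorname{Re}u>0$. Thus $g$, as a function of the gaps, extends holomorphically to $\{\operatorname{Re}u_l>0\text{ for all }l\}$, where it is bounded by $2K^{k+1}$.

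Let $\Sigma=\{z\ne0:|\arg z|<\pi/4\}$ and $\tilde g(u)=g(u/(u_0+\dots+u_k))$. This function is holomorphic on $\Sigma^{k+1}$, has the same bound, and is homogeneous of degree zero. Let $b_{r,p}$ be its coefficients in the orthonormal basis $\prod_l\ell_{p_l}(u_l/r_l)$ for the uniform probability measure on the box $U_r=\prod_l[r_l/2,2r_l]$.

By Bernstein's theorem on polynomial approximation, a function holomorphic on $\Sigma$ and bounded by $1$ has $p$-th coefficient at most $C\rho^p$ on $[1/2,2]$, for universal $C$ and $\rho<1$. The sector $\Sigma$ is invariant under dilations. Applying this estimate in one variable after another gives the first bound. It also shows that the expansion converges uniformly on $U_r$.

The box $U_r$ has volume at least $\langle r\rangle$ and lies in $\{\sum u_l\le4\}$. By homogeneity,
\[
\int_{U_r}\tilde g^2\le\int_0^4t^k\,dt\;\|g\|_{L^2(\Delta_k)}^2 .
\]
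Bessel's inequality gives the second bound. Now restrict the expansions to $\sum u_l=1$, multiply by $\chi_r$ and sum over $r$. Absolute convergence in $L^2(\Delta_k)$ follows from \eqref{eq:vol} and \eqref{eq:der}.
\end{proof}

When two models are compared, the quantities of the second carry a prime, and we write
\[
\eta_k=\|m_k-m_k'\|_{L^2(\Delta_k)} .
\]
By Lemma~\ref{lem:exp}, this is the norm of the component of $G_\varphi-G'_{\varphi'}$ in the $k$-th chaos.

\begin{lemma}\label{lem:osc}
Let both models belong to $\fR$. Let $z_1,\dots,z_k\in\mathcal C_0$ be Lipschitz, with $\|z_i\|_\infty\le a_i$ and $\|\dot z_i\|_\infty\le a_i\lambda_i$, where $\lambda_i\ge1$. Then
\[
\Bigl|\int_{[0,1]^k}\langle m_k-m_k',\dot z_1\otimes\dots\otimes\dot z_k\rangle\Bigr|
\le C^k\eta_k^{1-\eps}\prod_{i=1}^k\frac{k^{3/4}a_i\lambda_i}{(k+\lambda_i)^{1/4}} .
\]
\end{lemma}

\begin{proof}
Split the cube into $k!\le k^k$ simplices and the tensor into its $d^k$ components. It then suffices to show, for scalar $z_i$ and a component $g$ of $m_k-m_k'$, that
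\begin{equation}\label{eq:oscsimplex}
\Bigl|\int_{\Delta_k}g(s)\prod_i\dot z_i(s_i)\,ds\Bigr|
\le C^k\eta_k^{1-\eps}\prod_i\frac{a_i\lambda_i}{k^{1/4}(k+\lambda_i)^{1/4}} .
\end{equation}

First replace $g$ by $\phi_{r,p}$, and integrate by parts in each $s_i$ for which $\lambda_ix_i>1$. There are no boundary terms. By \eqref{eq:vol} and \eqref{eq:der},
\begin{equation}\label{eq:ibp}
\Bigl|\int\phi_{r,p}\prod_i\dot z_i\Bigr|
\le C^k\langle r\rangle\prod_l(1+p_l)^5\prod_ia_i\lambda_i\min\Bigl(1,\frac1{\lambda_ix_i}\Bigr).
\end{equation}
Put $\bar x_i=\max(r_{i-1},r_i)$. Since $r_0,r_k\le1$, we have $\langle r\rangle^{1/2}\le\prod_{i=1}^k(x_i\bar x_i)^{1/4}$. Using $x_i\le\bar x_i\le e^{k\bar x_i}/k$, we find
\[
(x_i\bar x_i)^{1/4}\min\Bigl(1,\frac1{\lambda_ix_i}\Bigr)
\le\bar x_i^{1/4}\min\Bigl(x_i,\frac1{\lambda_i}\Bigr)^{1/4}
\le\frac{2e^{k\bar x_i/2}}{k^{1/4}(k+\lambda_i)^{1/4}} .
\]
As $\sum_i\bar x_i\le4$, the right-hand side of \eqref{eq:ibp} is at most
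\[
C^k\langle r\rangle^{1/2}\prod_l(1+p_l)^5\prod_i\frac{a_i\lambda_i}{k^{1/4}(k+\lambda_i)^{1/4}} .
\]
The two bounds of Lemma~\ref{lem:analytic} give
\[
|b_{r,p}|\le C^k\eta_k^{1-\eps}\langle r\rangle^{-(1-\eps)/2}\rho^{\eps(p_0+\dots+p_k)} .
\]
Finally, $\sum_{r,p}\langle r\rangle^{\eps/2}\prod_l(1+p_l)^5\rho^{\eps p_l}$ is bounded by a product of $2k+2$ convergent series, and so by $C^k$. This proves \eqref{eq:oscsimplex}.
\end{proof}

\subsection{From errors in mean to pathwise errors}

\begin{lemma}\label{lem:transfer}
Let the two models and $\kappa$ be as in case i) or ii) of Theorem~\ref{thm:stab}. Then
\[
\sup_{B_\gamma}|G_\varphi-G'_{\varphi'}|\le C\|G_\varphi-G'_{\varphi'}\|_{1,\W}^\kappa .
\]
\end{lemma}

\begin{proof}
We first show that for every $k\ge0$,
\begin{equation}\label{eq:degree}
\sup_{B_\gamma}|G^{[k]}-G'^{[k]}|\le C^{k+1}\eta_k^{(1-\eps)\kappa}.
\end{equation}
Note that $\eta_k\le C$ and $\kappa<2/3$. The case $k=0$ is clear, so let $k\ge1$ and $y\in B_\gamma$.

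Insert $\Theta(y)=\sum_i\Theta(y^{(i)})$ and $|H|_2^2=\sum_jQ_j$ into \eqref{eq:Gk}. The expectation with indices $a,b$ becomes the sum, over $i_1,\dots,i_a,j_1,\dots,j_b\ge0$, of the terms
\[
T=\E\Bigl[\xi\prod_{p=1}^a\Theta(y^{(i_p)})\prod_{q=1}^bQ_{j_q}\Bigr].
\]
By H\"older's inequality with exponent $k$, Lemma~\ref{lem:mom} and \eqref{eq:holder},
\begin{equation}\label{eq:apriori}
|T|+|T'|\le C^k\prod_p\sqrt k\,2^{-\gamma i_p}\prod_q4^{-j_q}(k+2^{j_q}).
\end{equation}
This bound is summable, which justifies the expansion.

\emph{Case i).} The term $T$ is the inner product, on $[0,1]^k$, of $m_k$ with
\[
\bigotimes_p\dot y^{(i_p)}\otimes\bigotimes_q\Bigl(\sum_{e\in\mathcal E_{j_q}}e\otimes e\Bigr).
\]
The norm of $m_k-m_k'$ on the cube is $\sqrt{k!}\,\eta_k$. The Cauchy--Schwarz inequality gives
\[
|T-T'|\le C^k\eta_k\prod_p\sqrt k\,2^{(1-\gamma)i_p}\prod_qk\,2^{j_q/2}.
\]
Take the geometric mean of this bound and \eqref{eq:apriori}, with weights $\kappa$ and $1-\kappa$. Since $k+2^j\le2k2^j$, we obtain
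\[
|T-T'|\le C^k\eta_k^{\kappa}\prod_pk\,2^{(\kappa-\gamma)i_p}\prod_qk\,2^{(3\kappa/2-1)j_q}.
\]

\emph{Case ii).} The variable $Q_j$ is the average of $\Theta(z)^2$ over all paths $z=\sum_{e\in\mathcal E_j}\pm\psi_e$. These paths satisfy $\|z\|_\infty\le\sqrt d\,2^{-j/2}$ and $\|\dot z\|_\infty\le\sqrt d\,2^{j/2}$. Thus $T-T'$ is an average of integrals of the kind treated in Lemma~\ref{lem:osc}, and
\[
|T-T'|\le C^k\eta_k^{1-\eps}\prod_pk^{3/4}2^{(3/4-\gamma)i_p}\prod_q\frac{k^{3/2}2^{j_q}}{(k+2^{j_q})^{1/2}} .
\]
Take the same geometric mean with \eqref{eq:apriori}. The factor belonging to $j=j_q$ becomes
\[
k^{3\kappa/2}\,2^{(3\kappa-2)j}(k+2^j)^{1-3\kappa/2}\le2k\,2^{(3\kappa/2-1)j}.
\]
Hence
\[
|T-T'|\le C^k\eta_k^{(1-\eps)\kappa}\prod_pk\,2^{(3\kappa/4-\gamma)i_p}\prod_qk\,2^{(3\kappa/2-1)j_q}.
\]

In both cases all the exponents of $2$ are negative, so the sum over the levels is at most $C^k\eta_k^{(1-\eps)\kappa}k^{a+b}$. Since $\sum_{a,b}k^{a+b}/(a!\,b!)\le e^{2k}$, this proves \eqref{eq:degree}.

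Now put $\Lambda=G_\varphi-G'_{\varphi'}$. It is bounded by $C$ on $B_\gamma$, so it suffices to consider $\|\Lambda\|_{1,\W}\le\delta$ with $0<\delta\le1$. Let $1/q=1-\eps/2$. Interpolation with the bound $\|\Lambda\|_{2,\W}\le C$ gives $\|\Lambda\|_{q,\W}\le C\delta^{1-\eps}$. Test $\Lambda$ against a unit vector of the $k$-th chaos, and use \eqref{eq:hyper} with exponent $2/\eps$. This gives $\eta_k\le C^{k+1}\delta^{1-\eps}$.

Apply \eqref{eq:degree} for $k\le k(\delta)$ and Lemma~\ref{lem:exp}~iii) for $k>k(\delta)$. By \eqref{eq:cut},
\[
\sup_{B_\gamma}|\Lambda|\le C\delta^{(1-\eps)^2\kappa-\eps}.
\]
The range of $\kappa$ is open and $\eps$ is arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:stab}]
By Lemma~\ref{lem:exp}~i),
\[
\|G_\varphi-G'_{\varphi'}\|_{1,\W}=\sup_{|\Psi|\le1}\bigl|\E[\xi\Psi(Y)]-\E[\xi'\Psi(Y')]\bigr|\le2\delta .
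\]
The same holds for $G_\one-G'_\one$. Apply Lemma~\ref{lem:transfer} to both differences, and then Lemma~\ref{lem:ratio}~ii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:R}]
Let $g$ be a component of $m_k$, and put $\nu(r,p)=\sum_l(n_l+p_l)$. By Lemma~\ref{lem:analytic}, \eqref{eq:vol} and \eqref{eq:der}, there is a universal $c_0>0$ such that
\[
|b_{r,p}|\,\|\phi_{r,p}\|_{L^2(\Delta_k)}\le C^k2^{-2c_0\nu(r,p)}.
\]
The terms with $2^{c_0\nu(r,p)}>N$ therefore have total norm at most $C^k/N$. By \eqref{eq:count}, at most $C^kN^\eps$ terms remain.

Let $\mathcal V_N\subset L^2(\W)$ be spanned by the constants and by the iterated It\^o integrals of the remaining kernels $\phi_{r,p}$, for $1\le k\le k(1/N)$ and all choices of coordinates. This space does not depend on the model. By Lemma~\ref{lem:exp}~ii) and \eqref{eq:cut}, its dimension is at most $CN^{2\eps}$ and its distance from $G_\varphi$ is at most $CN^{-1+\eps}$. Use an orthonormal basis of $\mathcal V_N$ in \eqref{eq:proj}, and put
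\[
\mathcal D=\|\widehat G_\varphi-G_\varphi\|_{2,\W}+\|\widehat G_\one-G_\one\|_{2,\W}.
\]
Lemma~\ref{lem:ratio}~i) gives $\E\mathcal D^2\le CN^{-1+3\eps}$.

Since $L^2(\W)$ is separable, there is a sequence of models in $\fR$ whose pairs $(G_\varphi,G_\one)$ are dense among all such pairs. Select the first model in the sequence whose distance from $(\widehat G_\varphi,\widehat G_\one)$, in the sum of the two norms, is within $1/N$ of the infimum. Let $\widehat F$ be its robust filter. This defines an estimator.

The selected pair is within $2\mathcal D+1/N$ of the true pair. Lemmas~\ref{lem:transfer} and~\ref{lem:ratio}~ii) give, for every $\kappa<4\gamma/3$,
\[
\sup_{B_\gamma}|\widehat F-F|\le C(\mathcal D+1/N)^\kappa,\qquad
\int|\widehat F-F|^2G_\one\,d\W\le C(\mathcal D+1/N)^{2-2\eps}.
\]
Take expectations and use Jensen's inequality.
\end{proof}

\subsection{The lower bounds}

In this subsection $0\le\gamma\le1/2$, so that the ball $B_0$ is included. We write the proofs for $d=1$. For $d>1$, set the other components of $h$ and of the test paths equal to zero.

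Fix $\psi\in C_c^\infty((0,1))$ with $\int\psi=0$ and $\int\dot\psi^2=1$. For $\omega\in\{-1,1\}^n$ put
\[
\psi_\omega(s)=\frac1n\sum_{i=1}^n\omega_i\,\psi(ns-i+1).
\]
Then $|\dot\psi_\omega|_2=1$, $|\psi_\omega|\le1/n$ and $|\int_0^s\psi_\omega|\le n^{-2}$. Consider the model with $X_0=0$ and
\[
dX^1=dV,\quad dX^2=ds,\quad dX^3=\tau_0\,\dot\psi_\omega(X^2)\,dV,\quad
h(x)=\sin x_1,\quad\varphi(x)=\operatorname{sign}x_3 .
\]
It belongs to $\fI$. Given $m$ and $n$, it lies in the subclass of Theorem~\ref{thm:I} when $\tau_0>0$ is small enough. Here $H=\sin V$, and the observed statistic is $\xi_\omega=\operatorname{sign}\int_0^1\dot\psi_\omega\,dV$. Neither depends on $\tau_0$. The law of $Y$ and the function $G_\one$ do not depend on $\omega$. Let $F_\omega$ be the robust filter and $\mathsf P_\omega$ the law of $(\xi_\omega,Y)$. Let $\mathsf P_*$ be the product of the uniform law on $\{-1,1\}$ and the law of $Y$.

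\begin{lemma}\label{lem:lowI}
We have $\mathrm{KL}(\mathsf P_\omega\,\|\,\mathsf P_*)\le n^{-2}$. If $n\ge C$ and $\omega,\omega'$ differ in at least $n/8$ places, then
\[
\|F_\omega(Y)-F_{\omega'}(Y)\|_{L^2}\ge\frac cn,\qquad
\sup_{B_\gamma}|F_\omega-F_{\omega'}|\ge cn^{-\gamma}.
\]
\end{lemma}

\begin{proof}
The variable $\zeta=\int\dot\psi_\omega\,dV$ is standard normal and independent of $\bar V=V-\zeta\psi_\omega$. Let $\zeta'$ be an independent copy of $\zeta$. If we keep $\xi_\omega=\operatorname{sign}\zeta$ but generate the observation from $\bar V+\zeta'\psi_\omega$, the pair has law $\mathsf P_*$. Condition on $(\bar V,\zeta,\zeta')$ and use the Cameron--Martin formula and the convexity of relative entropy. This gives
\[
\mathrm{KL}(\mathsf P_\omega\,\|\,\mathsf P_*)\le\tfrac12\,\E(\zeta-\zeta')^2\,|\psi_\omega|_2^2\le n^{-2}.
\]

Let $U$ be either $1$ or $\exp(-\frac12\int_0^1\sin^2V_s\,ds)$, and let $\bar U$ be the same functional of $\bar V$. Integration by parts and It\^o's formula show that $\int_0^1\sin(2V_s)\psi_\omega(s)\,ds$ has $L^2$ norm $O(n^{-2})$, because the primitive of $\psi_\omega$ is bounded by $n^{-2}$. Taylor's formula then gives $\E|U-\bar U|=O(n^{-2})$. Expand $\sin(\bar V_s+\zeta\psi_\omega(s))$ to first order and use the independence of $\zeta$ and $\bar V$. Uniformly in $s$,
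\begin{align*}
\E[\xi_\omega U\sin V_s]
&=\E|\zeta|\;\E[\bar U\cos\bar V_s]\,\psi_\omega(s)+O(n^{-2})\\
&=\sqrt{2/\pi}\;\E[U\cos V_s]\,\psi_\omega(s)+O(n^{-2}).
\end{align*}
Moreover, $\E[U\cos V_s]\ge e^{-1/2}-(1-e^{-1/2})>1/5$.

Let $\Phi$ be the primitive of $\psi_\omega-\psi_{\omega'}$ with $\Phi_0=0$. Then $\|\Phi\|_\infty\le2n^{-2}$, $\|\dot\Phi\|_\infty\le2/n$ and $|\dot\Phi|_2^2\ge cn^{-2}$. For large $n$ it follows that
\begin{equation}\label{eq:sep}
\E[(\xi_\omega-\xi_{\omega'})\,U\,\Theta(\Phi)]\ge cn^{-2}.
\end{equation}

For $U=1$, the left-hand side equals $\E[(F_\omega-F_{\omega'})(Y)\int\dot\Phi\,dY]$. Since $\|\int\dot\Phi\,dY\|_{L^2}\le C/n$, the first separation follows.

For the second, take $y=\tau n^{2-\gamma}\Phi$, which lies in $B_\gamma$ when $0<\tau\le R/4$. Let $\Lambda$ be the difference of the numerators of $F_\omega$ and $F_{\omega'}$. Lemma~\ref{lem:mom} gives $\E|e^{\Theta(y)}-1-\Theta(y)|\le C\|y\|_\infty^2$. By \eqref{eq:sep} with the second choice of $U$,
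\[
\Lambda(y)-\Lambda(0)\ge c\tau n^{-\gamma}-C\tau^2n^{-2\gamma}.
\]
Choose $\tau$ to be a sufficiently small constant. The common denominator $G_\one$ is at most $C$ on $B_\gamma$, so $|F_\omega-F_{\omega'}|\ge cn^{-\gamma}$ at $y$ or at $0$.
\end{proof}

For the class $\fR$, let $X^1$ be the stationary solution of $dX^1=-\lambda X^1ds+dV$. Let $X^2$ be an independent uniform sign, constant in time. Take
\[
h(x)=\tfrac12\bigl(1+\sin(\pi x_2/2)\bigr)\sin x_1,\qquad \varphi(x)=\operatorname{sign}x_2 .
\]
This model belongs to $\fR$ for every $\lambda>0$. Let $F_\lambda$ be its robust filter and $\mathsf P_\lambda$ the law of $(\xi,Y)$. Replacing $h$ by $0$ gives another model in $\fR$, whose filter vanishes identically. Let $\mathsf P_0$ be its data law.

\begin{lemma}\label{lem:lowR}
For $\lambda\ge C$,
\[
\chi^2(\mathsf P_\lambda\,\|\,\mathsf P_0)\le C\lambda^{-3},\qquad
\sup_{B_\gamma}|F_\lambda|\ge c\lambda^{-2\gamma},\qquad |F_\lambda(0)|\ge c/\lambda .
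\]
\end{lemma}

\begin{proof}
Put $S=\sin X^1$, and let $\Gamma$ be the function $G_\one$ of \eqref{eq:robust} with $S$ in place of $H$. Then $F_\lambda=(\Gamma-1)/(\Gamma+1)$, and $\Gamma\le C$ on $B_0$. The process $S$ has the same law as $-S$, and its covariance is
\begin{equation}\label{eq:cov}
\E[S_sS_u]=e^{-1/(2\lambda)}\sinh\Bigl(\frac{e^{-\lambda|s-u|}}{2\lambda}\Bigr).
\end{equation}
Let $S'$ be an independent copy of $S$. The variable $A=\int_0^1S_sS_s'\,ds$ is centred and bounded by $1$. Therefore
\[
2\chi^2(\mathsf P_\lambda\,\|\,\mathsf P_0)=\int\Gamma^2d\W-1=\E e^A-1\le\E A^2
=\int_0^1\!\!\int_0^1\bigl(\E[S_sS_u]\bigr)^2ds\,du\le C\lambda^{-3}.
\]
Next, $1-\Gamma(0)\ge\frac14\E|S|_2^2\ge c/\lambda$, which gives the last assertion.

Finally, the path $y_s=\frac R2\lambda^{-\gamma}\sin(\lambda s)$ lies in $B_\gamma$. By symmetry,
\[
\Gamma(y)-\Gamma(0)=\E\Bigl[e^{-|S|_2^2/2}\Bigl(\cosh\int_0^1S\,dy-1\Bigr)\Bigr]
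\ge\frac{e^{-1/2}}2\,\E\Bigl(\int_0^1S\,dy\Bigr)^2 .
\]
Every term in the power series of $\sinh$ in \eqref{eq:cov} is a positive semidefinite kernel, so we may keep only the first. Since
\[
\int_0^1\!\!\int_0^1e^{-\lambda|s-u|}\cos(\lambda s)\cos(\lambda u)\,ds\,du=\frac1{2\lambda}+O(\lambda^{-2}),
\]
we get $\Gamma(y)-\Gamma(0)\ge c\lambda^{-2\gamma}$. Hence $F_\lambda(y)-F_\lambda(0)\ge c\lambda^{-2\gamma}$.
\end{proof}

\begin{proof}[Proof of the remaining assertions of Section~\ref{sec:main}]
We use the standard reduction to testing \cite[Chapter~2]{tsybakov}. Suppose that $M$ models have filters at pairwise distances at least $a$ in some pseudometric. Suppose also that one of the following conditions holds for their data laws.
\begin{enumerate}[label=\alph*)]
\item (Le Cam) $M=2$ and $N\chi^2(\mathsf P_1\|\mathsf P_2)\le1$.
\item (Fano) $M\ge16$, and $N\,\mathrm{KL}(\mathsf P_i\|\mathsf P_*)\le\frac14\log M$ for some law $\mathsf P_*$ and all $i$.
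\end{enumerate}
Then every estimator has expected error at least $ca$ for one of the models.

By the Varshamov--Gilbert bound there are, for $n\ge8$, at least $2^{n/8}$ sign vectors that differ pairwise in at least $n/8$ places. Take $n=\lceil C_0N^{1/3}\rceil$ with $C_0$ large. Then Lemma~\ref{lem:lowI} verifies b). It gives both lower bounds of Theorem~\ref{thm:I} and, for $\gamma=0$, the first part of Proposition~\ref{prop:sup}.

Next take $\lambda=C_0N^{1/3}$. Then Lemma~\ref{lem:lowR} verifies a). It gives the pathwise lower bound of Theorem~\ref{thm:R}, the bound at the zero path and the second part of Proposition~\ref{prop:sup}. For the mean square bound in Theorem~\ref{thm:R}, apply a) with $h=0$ and a signal that is a constant random sign, of mean $0$ in one model and $\frac12N^{-1/2}$ in the other.

It remains to show that the exponents in Theorem~\ref{thm:stab} cannot be exceeded. By Pinsker's inequality, the models of Lemma~\ref{lem:lowI} have $\delta\le C/n$, while their filters differ by $cn^{-\gamma}$ on $B_\gamma$. The models of Lemma~\ref{lem:lowR} have $\delta\le C\lambda^{-3/2}$, while their filters differ by $c\lambda^{-2\gamma}$. Letting $n$ and $\lambda$ tend to infinity excludes $\kappa>\gamma$ on $\fI$ and $\kappa>4\gamma/3$ on $\fR$.
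\end{proof}

\end{document}
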